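\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{algo}{Algorithm}
\numberwithin{equation}{section}

\newcommand{\Ss}{\mathbf{S}}
\newcommand{\Aa}{\mathbf{A}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\newcommand{\tmin}{t_{\mathrm{minorize}}}
\newcommand{\pmin}{\mathfrak{p}_\wedge}
\newcommand{\Span}{\operatorname{Span}}
\newcommand{\norm}[1]{\|#1\|_\infty}
\newcommand{\T}{\mathcal{T}}
\newcommand{\hT}{\widehat{\mathcal{T}}}
\newcommand{\hV}{\widehat{V}}
\newcommand{\hp}{\widehat{p}}
\newcommand{\hpi}{\widehat{\pi}}
\newcommand{\hg}{\widehat{g}}

\title{Sample Complexity of Distributionally Robust Average-Reward\\
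Reinforcement Learning without Duality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Wang and Si proved that
$\widetilde O(|\Ss||\Aa|\tmix^2\pmin^{-1}\varepsilon^{-2})$ samples suffice to
learn a distributionally robust average-reward Markov decision process with a
small KL or $f_k$-divergence uncertainty set. Here $\tmix$ is the nominal mixing
time, $\pmin$ is the least positive transition probability, and $\varepsilon$ is
the accuracy. We give an elementary proof of about two pages. It covers both of
their algorithms and all their divergences at once, under the same assumptions,
with smaller constants and no minimum sample size. The key step replaces their two
dual analyses of the Bellman operator by one use of convexity: mixing the same
distribution into the center of a divergence ball and into one of its points
gives a point of the new ball. As a by-product, we show that the factor
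$\pmin^{-1}$ can be removed from the sample complexity.
\end{abstract}

\section{Introduction}

Distributionally robust reinforcement learning (DR-RL) uses samples from a nominal
model to find a policy that performs well on every nearby model. For systems that
run indefinitely, performance is naturally measured by the long-run average reward.

Chen, Wang and Si \cite{CWS} gave finite-sample guarantees for this problem when
the nominal Markov decision process (MDP) is uniformly ergodic. They analyzed two
algorithms, a reduction to a discounted problem and an anchored average-reward
method. Their main theorem says that, with $n$ samples per state-action pair, both
have policy error and value error $\widetilde O(\tmix/\sqrt{n\pmin})$.

The hard part of their proof is to bound the change in a worst-case expectation
when the center of the ball moves from the true law $p$ to the empirical law $\hp$.
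They pass to the dual problem and control its derivative along the segment from $p$
to $\hp$, uniformly in the multiplier. This is done once for KL and again for
$f_k$, where it also requires a formula for the worst-case measure, a bound on the
optimal multiplier, and an envelope theorem.

We compare the two balls directly. If $\hp$ has relative error at most $d$, then
$\hp=(1-d)p+d\nu$ for some distribution $\nu$. Joint convexity of the divergence
gives
\begin{equation}\label{eq:idea}
D\big((1-d)q+d\nu\,\big\|\,(1-d)p+d\nu\big)\le (1-d)\,D(q\|p).
\end{equation}
So any $q$ in the ball around $p$ can be moved into the ball around $\hp$ by
changing a fraction $d$ of its mass. This has three consequences.
\begin{itemize}
\item Inequality \eqref{eq:idea} replaces the dual analyses in Appendices C and F
of \cite{CWS}. It does not depend on the choice of divergence or on the radius.
\item The rest of the proof needs only the discounted Bellman equation and the
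Chernoff bound. We use no lemma of \cite{CWS}, and no existence or uniqueness
theorem for robust average-reward Bellman equations.
\item The same mixture, with a standard leave-one-out argument, removes $\pmin$
from the error bound. This extension is not needed for the main theorem.
\end{itemize}

Section~\ref{sec:lit} discusses earlier work, Section~\ref{sec:prelim} fixes
notation, and Section~\ref{sec:main} states the results. The complete proof of the
theorems of \cite{CWS} is in Appendices~\ref{app:basic}--\ref{app:sample}.
Appendix~\ref{app:free} proves the extension.

\section{Literature Review}\label{sec:lit}

\begin{table}[ht]
\centering\small
\caption{Samples per state-action pair for an $\varepsilon$-optimal robust
average-reward policy under KL and $f_k$ balls of small radius, up to logarithms.
$H$ is the span of the robust optimal bias.}
\medskip
\begin{tabular}{lll}
\toprule
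Nominal model & Sample size & Origin\\
\midrule
Weakly communicating & $H^2\pmin^{-2}\varepsilon^{-2}$ & \cite{LCS}\\
Uniformly ergodic & $\tmix^2\pmin^{-1}\varepsilon^{-2}$ &
  \cite{CWS}; reproved in Theorems \ref{thm:avg} and \ref{thm:anchor}\\
Uniformly ergodic & $\tmix^2\varepsilon^{-2}$ & Theorem \ref{thm:free}\\
\bottomrule
\end{tabular}
\end{table}

\noindent\textbf{Average-Reward DR-RL:}
The closest work is \cite{CWS}. We keep its algorithms and its outline: control the
relative error of $\hp$, perturb the Bellman operator, and bound the span of the
value function. The idea that a small radius preserves the Doeblin condition is
also theirs, as is the link between the two algorithms. Lu, Chen and Si \cite{LCS}
extend the reduction to weakly communicating and $S$-rectangular models. Their
argument goes through a solution of the average-reward Bellman equation, and their
policy bound has an extra factor $\pmin^{-1}$, so it does not recover the theorem
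of \cite{CWS}. Yang, Chen and Chi \cite{YCC} obtain minimax rates for total
variation balls, and Roch, Atia and Wang \cite{RAW} study a model-free method.

\medskip\noindent\textbf{Perturbation of Robust Bellman Operators:}
The analysis in \cite{CWS} follows \cite{WSBZ} and rests on the dual formulas of
\cite{HH,DN}. Wang, Deng, Bastian and Zou \cite{WDBZ} also start from the KL dual.
Their discounted bound has no factor $\pmin^{-1}$ when the radius is $O(\pmin)$,
which anticipates Theorem~\ref{thm:free}. Latham and Moharrami \cite{LM} show that
the KL worst-case expectation is not uniformly $\ell_1$-Lipschitz in the center,
which is a reason to work with relative error. Our comparisons with the 2026 papers
are based on their main texts, not their appendices.

\medskip\noindent\textbf{Classical Tools:}
The convexity behind \eqref{eq:idea} is well known; see \cite{AS} for related
properties of risk measures. We use it as in the textbook proof that a bounded
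convex function is locally Lipschitz. Our contribution is the observation that this
suffices here. In the non-robust setting, the discounted reduction appears in
\cite{JS}, span bounds from the Doeblin condition in \cite{WBG}, and anchoring in
\cite{ZC1}. Lemma~\ref{lem:gain} is the usual verification argument \cite{Put};
see also \cite{ZC2}. The leave-one-out device in Appendix~\ref{app:free} is due to
Agarwal, Kakade and Yang \cite{AKY}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Markov Decision Processes}
Let $\Ss$ and $\Aa$ be finite state and action spaces, $r:\Ss\times\Aa\to[0,1]$ the
reward, and $P=\{p_{s,a}\in\Delta(\Ss)\}$ the unknown nominal kernel. Let $\pmin$
be the least positive entry of $P$. As in \cite{CWS}, the policy class $\Pi$
consists of the maps $\pi:\Ss\to\Aa$. Put $r_\pi(s)=r(s,\pi(s))$ and
$P_\pi(s,\cdot)=p_{s,\pi(s)}$. For $V\in\R^\Ss$ write $p[V]=\sum_s p(s)V(s)$ and
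$\Span(V)=\max V-\min V$. Inequalities between vectors or matrices are entrywise.

\subsection{Uniform Ergodicity}
A stochastic matrix $K$ is \emph{$(m,\theta)$-Doeblin}, for an integer $m\ge1$ and
$\theta\in(0,1]$, if some $\psi\in\Delta(\Ss)$ satisfies
$K^m(s,\cdot)\ge\theta\psi$ for all $s$. Its \emph{minorization time} $\tmin(K)$ is
the infimum of $m/\theta$ over such pairs. A finite infimum is attained, because
$m/\theta\ge m$ and the best $\theta$ for a given $m$ is
$\sum_{s'}\min_sK^m(s,s')$. Let $m_\pi$ be the least $m$ attaining it for $P_\pi$,
and set
\[
\tmin=\max_{\pi\in\Pi}\tmin(P_\pi),\qquad m_\vee=\max_{\pi\in\Pi}m_\pi .
\]
All results are stated with $\tmin$. They translate to the largest mixing time
$\tmix$ of the chains $P_\pi$ through $\tmin\le22\,\tmix$ \cite[Theorem 1]{WBG}.

\subsection{Distributionally Robust MDPs}
Let $f_k(x)=(x^k-kx+k-1)/(k(k-1))$ for $k>1$, and let $f_1(x)=x\log x-x+1$. For
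every $k\ge1$,
\begin{equation}\label{eq:f}
f_k(1)=f_k'(1)=0,\qquad f_k''(x)=x^{k-2}.
\end{equation}
Fix $k\ge1$. Put $D(q\|p)=\sum_{s:p(s)>0}p(s)f_k(q(s)/p(s))$ if $q\ll p$, and
$D(q\|p)=\infty$ otherwise. The case $k=1$ is the KL divergence. The function $D$
is jointly convex, since $(x,y)\mapsto yf(x/y)$ is convex whenever $f$ is
\cite[\S3.2.6]{BV}. For a radius $\delta\ge0$, define the compact ball and the
worst-case expectation
\[
B(p)=\{q\in\Delta(\Ss):D(q\|p)\le\delta\},\qquad
\Gamma_p(V)=\min_{q\in B(p)}q[V].
\]
The uncertainty set is $\mathcal P=\prod_{s,a}B(p_{s,a})$. An adversary
$\mathbf Q\in\mathcal P^{\mathbb N}$ chooses one kernel for each time step. For
$\gamma\in[0,1)$, the robust discounted value and robust average reward are
\[
V^\pi(s)=\inf_{\mathbf Q}E^\pi_{\mathbf Q,s}\sum_{t\ge0}\gamma^tr_\pi(S_t),
\qquad
g^\pi(s)=\inf_{\mathbf Q}\limsup_{T\to\infty}\frac1T\,
E^\pi_{\mathbf Q,s}\sum_{t<T}r_\pi(S_t),
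\]
where $S_0=s$. Set $V^*=\max_\pi V^\pi$ and $g^*=\max_\pi g^\pi$. The Bellman
operators are
\[
\T^\pi V(s)=r_\pi(s)+\gamma\Gamma_{p_{s,\pi(s)}}(V),\qquad
\T^*V(s)=\max_a\{r(s,a)+\gamma\Gamma_{p_{s,a}}(V)\}.
\]
We use the basic theorem of robust dynamic programming \cite{Iye,NE}, valid for any
kernel $P$: these operators are $\gamma$-contractions in $\norm{\cdot}$, and their
fixed points are $V^\pi$ and $V^*$. In particular, a policy that attains the
maximum in $\T^*V^*$ (a \emph{greedy} policy) has $V^\pi=V^*$.

\section{Algorithms and Sample Complexity Upper Bounds}\label{sec:main}

For each $(s,a)$ we independently draw $n$ i.i.d.\ samples from $p_{s,a}$ and form
their empirical law $\hp_{s,a}$. A hat on $\T$ or $V$ means that every $p_{s,a}$ is
replaced by $\hp_{s,a}$. Fix $\beta\in(0,1)$ and put
\begin{equation}\label{eq:d}
\kappa=\max\{2,k\},\qquad
d=\sqrt{\frac{2}{n\pmin}\log\frac{2|\Ss|^2|\Aa|}{\beta}} .
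\end{equation}

\begin{assumption}\label{as:erg}
The nominal kernel is uniformly ergodic, that is, $\tmin<\infty$.
\end{assumption}
\begin{assumption}\label{as:rad}
The radius satisfies $\delta\le\pmin/(4\kappa m_\vee^2)$.
\end{assumption}

These are exactly the assumptions of \cite{CWS}, since $4\kappa$ equals $8$ for KL
and $\max\{8,4k\}$ for $f_k$. They enter the proof of
Theorems~\ref{thm:disc}--\ref{thm:anchor} only through the following bound, proved
in Appendix~\ref{app:erg}.

\begin{proposition}\label{prop:span}
Under Assumptions \ref{as:erg} and \ref{as:rad}, $\Span(V^\pi)\le2\tmin$ for all
$\pi\in\Pi$ and $\gamma\in[0,1)$.
\end{proposition}

\subsection{Reduction to the Discounted Problem}

\begin{algo}[Discounted plug-in \cite{CWS}]\label{alg:disc}
Given $\gamma$, return the fixed point $\hV^*$ of $\hT^*$ and any policy $\hpi$
that attains the maximum in $\hT^*\hV^*$.
\end{algo}

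\begin{theorem}\label{thm:disc}
Under Assumptions \ref{as:erg} and \ref{as:rad}, for every $n\ge1$, with
probability at least $1-\beta$, Algorithm~\ref{alg:disc} satisfies
\[
0\le V^*-V^{\hpi}\le\frac{4d\,\tmin}{1-\gamma},\qquad
\norm{\hV^*-V^*}\le\frac{2d\,\tmin}{1-\gamma}.
\]
\end{theorem}

\begin{algo}[Reduction \cite{CWS}]\label{alg:red}
Run Algorithm~\ref{alg:disc} with $\gamma=1-1/\sqrt n$. Return $\hpi$ and
$\hg=\hV^*/\sqrt n$.
\end{algo}

\begin{theorem}[Main theorem]\label{thm:avg}
Under Assumptions \ref{as:erg} and \ref{as:rad}, each $g^\pi$ is constant on $\Ss$.
For every $n\ge1$, with probability at least $1-\beta$, Algorithm~\ref{alg:red}
satisfies
\begin{equation}\label{eq:main}
0\le g^*-g^{\hpi}\le8d\,\tmin,\qquad \norm{\hg-g^*}\le4d\,\tmin .
\end{equation}
\end{theorem}

Both errors are therefore at most $\varepsilon$ once
$n\ge128\,\tmin^2\pmin^{-1}\varepsilon^{-2}\log(2|\Ss|^2|\Aa|/\beta)$.

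\subsection{The Anchored Algorithm}

\begin{algo}[Anchoring \cite{CWS}]\label{alg:anchor}
Fix $s_0\in\Ss$, let $e_{s_0}$ be the point mass at $s_0$, and put $\xi=1/\sqrt n$.
Find any $(\hg,v)\in\R\times\R^\Ss$ such that
\begin{equation}\label{eq:anchor}
v(s)+\hg=\max_a\Big\{r(s,a)+\min_{q\in B(\hp_{s,a})}
\big((1-\xi)q+\xi e_{s_0}\big)[v]\Big\}\quad\text{for all }s.
\end{equation}
Return $\hg$ and any policy $\hpi$ that attains the maximum.
\end{algo}

\begin{theorem}\label{thm:anchor}
Equation \eqref{eq:anchor} always has a solution. Under Assumptions \ref{as:erg}
and \ref{as:rad}, for every $n\ge1$, Algorithm~\ref{alg:anchor} satisfies
\eqref{eq:main} with probability at least $1-\beta$.
\end{theorem}

Theorems~\ref{thm:disc}--\ref{thm:anchor} contain Theorems 4.3--4.5 of \cite{CWS}.
In the normalization used there, our policy and value constants are
$(4\sqrt2,2\sqrt2)$ for discounted reward and $(8\sqrt2,4\sqrt2)$ for average
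reward, against the stated bounds $96\sqrt2$ and $120\sqrt2$. Their condition
$n\ge32\pmin^{-1}\log(2|\Ss|^2|\Aa|/\beta)$ is not needed.

\medskip\noindent\textbf{Outline of the Proof.}
By the Chernoff bound, each of $p_{s,a}$ and $\hp_{s,a}$ dominates $1-d$ times the
other. By \eqref{eq:idea}, the true and empirical Bellman operators then differ by
at most $d\Span(V)$ at every $V$. Hence $(1-\gamma)\hV^\pi$ is within
$d\Span(V^\pi)$ of $(1-\gamma)V^\pi$. A telescoping sum puts the latter within
$(1-\gamma)\Span(V^\pi)$ of $g^\pi$. It remains to apply
Proposition~\ref{prop:span} and maximize over $\pi$.

\subsection{Removing the Minimum Support Probability}

The mixture in \eqref{eq:idea} shows more: the ball around $\hp$ contains a
translate of the ball around $p$, shrunk by the factor $1-d$. Under
Assumption~\ref{as:rad} these balls have total variation radius $O(\sqrt{\pmin})$,
which cancels the factor $\pmin^{-1/2}$ in $d$.

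\begin{theorem}\label{thm:free}
Let $n\ge1$ and $\ell=\log(8n|\Ss|^2|\Aa|/\beta)$. Under Assumptions \ref{as:erg}
and \ref{as:rad}, with probability at least $1-\beta$, Algorithms \ref{alg:red} and
\ref{alg:anchor} satisfy
\[
0\le g^*-g^{\hpi}\le\frac{18\,\tmin\,\ell}{\sqrt n},\qquad
\norm{\hg-g^*}\le5\,\tmin\sqrt{\frac{\ell}{n}} .
\]
\end{theorem}

Thus $\widetilde O(|\Ss||\Aa|\tmix^2\varepsilon^{-2})$ samples suffice, and $\pmin$
appears only in the condition on the radius.

\section{Conclusion and Future Work}

The guarantees of \cite{CWS} follow from convexity of the divergence, a span bound,
and the discounted Bellman equation. The perturbation step applies to any jointly
convex divergence with $D(\nu\|\nu)=0$, at any radius, so it may also shorten other
analyses that now rely on duality. We have not tried to improve the quadratic
dependence on $\tmix$, which is linear in the non-robust problem.

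\begin{thebibliography}{99}\small
\bibitem{AS} B.~Acciaio and G.~Svindland. Are law-invariant risk functions concave
on distributions? \emph{Dependence Modeling}, 2013.
\bibitem{AKY} A.~Agarwal, S.~Kakade, and L.~F.~Yang. Model-based reinforcement
learning with a generative model is minimax optimal. \emph{COLT}, 2020.
\bibitem{BV} S.~Boyd and L.~Vandenberghe. \emph{Convex Optimization}. Cambridge
University Press, 2004.
\bibitem{CWS} Z.~Chen, S.~Wang, and N.~Si. Sample complexity of distributionally
robust average-reward reinforcement learning. \emph{NeurIPS}, 2025.
arXiv:2505.10007.
\bibitem{DN} J.~Duchi and H.~Namkoong. Learning models with uniform performance via
distributionally robust optimization. \emph{Annals of Statistics}, 2021.
\bibitem{HH} Z.~Hu and L.~J.~Hong. Kullback--Leibler divergence constrained
distributionally robust optimization. \emph{Optimization Online}, 2013.
\bibitem{Iye} G.~Iyengar. Robust dynamic programming. \emph{Mathematics of
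Operations Research}, 2005.
\bibitem{JS} Y.~Jin and A.~Sidford. Towards tight bounds on the sample complexity
of average-reward MDPs. \emph{ICML}, 2021.
\bibitem{LM} B.~Latham and M.~Moharrami. Sublinear regret for online
distributionally robust average-reward MDPs. arXiv:2612.48973.
\bibitem{LCS} C.~Lu, Z.~Chen, and N.~Si. Distributionally robust average-reward
reinforcement learning: finite-sample guarantees under weak communication.
arXiv:2609.32727.
\bibitem{NE} A.~Nilim and L.~El~Ghaoui. Robust control of Markov decision processes
with uncertain transition matrices. \emph{Operations Research}, 2005.
\bibitem{Put} M.~L.~Puterman. \emph{Markov Decision Processes}. Wiley, 1994.
\bibitem{RAW} Z.~Roch, G.~Atia, and Y.~Wang. Model-free robust average-reward
reinforcement learning with sample complexity analysis. arXiv:2505.12462.
\bibitem{WBG} S.~Wang, J.~Blanchet, and P.~Glynn. Optimal sample complexity of
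reinforcement learning for mixing discounted Markov decision processes.
arXiv:2302.07477.
\bibitem{WSBZ} S.~Wang, N.~Si, J.~Blanchet, and Z.~Zhou. Sample complexity of
variance-reduced distributionally robust Q-learning. \emph{JMLR}, 2024.
\bibitem{WDBZ} Y.~Wang, Z.~Deng, N.~D.~Bastian, and S.~Zou. Improved sample
complexity of robust reinforcement learning with KL uncertainty sets.
arXiv:2611.33592.
\bibitem{YCC} Y.~Yang, Y.~Chen, and Y.~Chi. Robust average-reward Markov decision
processes: minimax-optimal learning via plug-in reductions. arXiv:2608.06545.
\bibitem{ZC1} M.~Zurek and Y.~Chen. The plug-in approach for average-reward and
discounted MDPs: optimal sample complexity analysis. arXiv:2410.07616.
\bibitem{ZC2} M.~Zurek and Y.~Chen. Span-agnostic optimal sample complexity and
oracle inequalities for average-reward RL. arXiv:2502.11238.
\end{thebibliography}

\appendix

\section{Basic Properties}\label{app:basic}

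If $F$ is a $\gamma$-contraction with fixed point $W$, then
$\norm{W-V}\le\gamma\norm{W-V}+\norm{FV-V}$ for every $V$. That is,
\begin{equation}\label{eq:contr}
(1-\gamma)\norm{W-V}\le\norm{FV-V}.
\end{equation}

\begin{lemma}\label{lem:event}
With probability at least $1-\beta$,
\begin{equation}\label{eq:event}
\hp_{s,a}\ge(1-d)\,p_{s,a}\quad\text{and}\quad p_{s,a}\ge(1-d)\,\hp_{s,a}
\qquad\text{for all }(s,a).
\end{equation}
\end{lemma}
\begin{proof}
We may assume $d<1$. Zero entries of $p_{s,a}$ are almost surely never sampled. For
any other entry, $X=n\hp_{s,a}(s')$ is binomial with mean $\mu\ge n\pmin$. The
Chernoff bounds are
\[
\Pr\{X\le(1-d)\mu\}\le e^{-\mu d^2/2},\qquad
\Pr\{X\ge(1+u)\mu\}\le e^{-\mu u^2/(2+u)}\quad(u>0).
\]
Take $1+u=1/(1-d)$, so that $u^2/(2+u)=d^2/((1-d)(2-d))\ge d^2/2$. Each probability
is then at most $\beta/(2|\Ss|^2|\Aa|)$ by \eqref{eq:d}. Sum over the entries.
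\end{proof}

\section{Uniform Ergodicity of the Uncertainty Set}\label{app:erg}

\begin{proof}[Proof of Proposition~\ref{prop:span}]
For $x\in[0,1]$, Taylor's formula and \eqref{eq:f} give
\[
f_k(x)=(1-x)^2\int_0^1w\,\big(x+(1-x)w\big)^{k-2}\,\mathrm dw
\ \ge\ (1-x)^2\int_0^1w^{\kappa-1}\,\mathrm dw=\frac{(1-x)^2}{\kappa},
\]
because $w\le x+(1-x)w\le1$. Also $f_k\ge0$ everywhere. So for any
$p\in\Delta(\Ss)$ and $q\in B(p)$,
\begin{equation}\label{eq:small}
\sum_{s:\,p(s)>0}p(s)\Big(1-\frac{q(s)}{p(s)}\Big)_+^2
\le\kappa\delta\le\frac{\pmin}{4m_\vee^2}.
\end{equation}
When $p$ is a nominal row, its positive entries are at least $\pmin$. Keeping one
term of the sum at a time then gives $q\ge(1-\frac1{2m_\vee})p$.

Let $V=V^\pi$, and let the rows of $Q$ be minimizers in $\T^\pi V$. Then
$V=r_\pi+\gamma QV$ and $Q\ge(1-\frac1{2m_\vee})P_\pi$. Choose a Doeblin pair
$(m,\theta)$ for $P_\pi$ with $m\le m_\vee$ and $m/\theta\le\tmin$. By Bernoulli's
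inequality $Q^m\ge\frac12P_\pi^m$, so all rows of $Q^m$ share a common part of mass
$\theta/2$. Taking spans in $V=\sum_{j<m}\gamma^jQ^jr_\pi+\gamma^mQ^mV$ gives
\[
\Span(V)\le m+(1-\theta/2)\Span(V).
\]
Hence $\Span(V)\le2m/\theta\le2\tmin$.
\end{proof}

\section{Properties of the Bellman Operator}\label{app:bell}

\begin{lemma}\label{lem:mix}
If $p,p'\in\Delta(\Ss)$ and $p'\ge(1-d)p$ for some $d>0$, then for every
$V\in\R^\Ss$,
\[
\Gamma_{p'}(V)\le\Gamma_p(V)+d\Span(V).
\]
\end{lemma}
\begin{proof}
Both $\Gamma_p(V)$ and $\Gamma_{p'}(V)$ lie in $[\min V,\max V]$, so we may assume
$d<1$. Write $p'=(1-d)p+d\nu$ with $\nu\in\Delta(\Ss)$. Let $q\in B(p)$ attain
$\Gamma_p(V)$, and put $q'=(1-d)q+d\nu$. By joint convexity,
\[
D(q'\|p')\le(1-d)D(q\|p)+d\,D(\nu\|\nu)\le\delta .
\]
Therefore
$\Gamma_{p'}(V)\le q'[V]=q[V]+d\,(\nu[V]-q[V])\le\Gamma_p(V)+d\Span(V)$.
\end{proof}

\section{Sample Complexity Analysis}\label{app:sample}

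We work on the event \eqref{eq:event} and use an elementary fact.
\begin{itemize}
\item[$(*)$] If two real functions on $\Pi$ differ by at most $\epsilon$
everywhere, then their maxima differ by at most $\epsilon$, and a maximizer of one
is $2\epsilon$-optimal for the other.
\end{itemize}

\subsection{The Discounted Problem}

\begin{proof}[Proof of Theorem~\ref{thm:disc}]
Apply in turn \eqref{eq:contr}, Lemma~\ref{lem:mix} in both directions, and
Proposition~\ref{prop:span}. For every $\pi$,
\begin{equation}\label{eq:disc}
(1-\gamma)\norm{\hV^\pi-V^\pi}\le\norm{\hT^\pi V^\pi-\T^\pi V^\pi}
\le d\Span(V^\pi)\le2d\,\tmin .
\end{equation}
For each $s$, the policy $\hpi$ maximizes $\pi\mapsto\hV^\pi(s)$. Now use $(*)$.
\end{proof}

\subsection{The Reduction}

\begin{lemma}\label{lem:gain}
For all $\pi$, $s$ and $\gamma\in[0,1)$, we have
$(1-\gamma)\min V^\pi\le g^\pi(s)\le(1-\gamma)\max V^\pi$.
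\end{lemma}
\begin{proof}
Fix an adversary, start at $s$, and let $x_t=E\,V^\pi(S_t)$. The equation
$V^\pi=\T^\pi V^\pi$ gives $E\,r_\pi(S_t)\ge x_t-\gamma x_{t+1}$. Averaging over $t$,
\[
\frac1T\sum_{t<T}E\,r_\pi(S_t)\ \ge\
\frac{x_0-x_T}{T}+\frac{1-\gamma}{T}\sum_{t=1}^Tx_t .
\]
Every $x_t$ lies in $[\min V^\pi,\max V^\pi]$, so letting $T\to\infty$ proves the
lower bound. For the adversary that always plays the minimizers in $\T^\pi V^\pi$,
the display is an equality, which proves the upper bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:avg}]
By Proposition~\ref{prop:span}, the interval in Lemma~\ref{lem:gain} has length at
most $2(1-\gamma)\tmin$. Letting $\gamma\to1$ shows that $g^\pi$ is constant. The
interval also contains every entry of $(1-\gamma)V^\pi$, so
\begin{equation}\label{eq:bias}
\norm{(1-\gamma)V^\pi-g^\pi}\le2(1-\gamma)\tmin .
\end{equation}
Now take $1-\gamma=1/\sqrt n$, which is at most $d$ because $2\log2>1$. Adding
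\eqref{eq:disc} and \eqref{eq:bias} gives
\[
\big|\hV^\pi(s)/\sqrt n-g^\pi\big|\le4d\,\tmin\qquad\text{for all }\pi\text{ and }s.
\]
Then $(*)$ yields \eqref{eq:main}.
\end{proof}

\subsection{The Anchored Algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:anchor}]
Put $\gamma=1-\xi$ and $c=\hg/\xi-v(s_0)$. Equation \eqref{eq:anchor} reads
$\hT^*v=v+\xi c$. Since $\hT^*(v+c)=\hT^*v+\gamma c$, it is equivalent to
$v+c=\hV^*$. So the solutions are exactly the pairs in which $v-\hV^*$ is constant
and $\hg=\hV^*(s_0)/\sqrt n$. The maximizing actions in \eqref{eq:anchor} are then
those of Algorithm~\ref{alg:red}, and Theorem~\ref{thm:avg} applies.
\end{proof}

This completes the proof of the theorems of \cite{CWS}.

\section{Extension: A Bound without the Minimum Support Probability}\label{app:free}

\begin{proof}[Proof of Theorem~\ref{thm:free}]
By the preceding proof, it suffices to treat Algorithm~\ref{alg:red}. Write
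$\tau=\tmin\ge1$ and $\eta=\sqrt{\ell/(2n)}$, and note that $\ell\ge2$. Apply
Lemma~\ref{lem:event} with $\beta/(4n)$ in place of $\beta$. Then
\eqref{eq:event} holds with $d=2\eta/\sqrt{\pmin}$, except with probability at most
$\beta/4$.

\medskip\noindent\textbf{Step 1: subtracting the mean.}
Let $\rho_p(V)=p[V]-\Gamma_p(V)\ge0$. The mixture in Lemma~\ref{lem:mix} satisfies
$p'-q'=(1-d)(p-q)$. So $p'\ge(1-d)p$ implies $\rho_{p'}\ge(1-d)\rho_p$, a
conclusion that is trivial when $d\ge1$. For any center $p$ and any $q\in B(p)$,
\eqref{eq:small} and Jensen's inequality give
$\sum_s(p(s)-q(s))_+\le\frac12\sqrt{\pmin}$. Hence
$\rho_p(V)\le\frac12\sqrt{\pmin}\Span(V)$. On \eqref{eq:event}, with $p=p_{s,a}$
and $\hp=\hp_{s,a}$, we obtain for all $V$
\begin{equation}\label{eq:rho}
|\rho_{\hp}(V)-\rho_p(V)|\le d\max\{\rho_{\hp}(V),\rho_p(V)\}\le\eta\Span(V).
\end{equation}

\medskip\noindent\textbf{Step 2: leaving one state out.}
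For $s\in\Ss$ and $u\in\{j/\sqrt n:j=0,\dots,n\}$, replace the $s$-th coordinate of
the map $\hT^*$ by the constant $u$. Let $W^{s,u}$ be the fixed point of the
resulting contraction. It is independent of the samples drawn at $s$. Moreover,
\[
\norm{W^{s,u}-\hV^*}\le\max\big\{|u-\hV^*(s)|,\ \gamma\norm{W^{s,u}-\hV^*}\big\},
\]
so $\norm{W^{s,u}-\hV^*}\le|u-\hV^*(s)|$. Since $0\le\hV^*\le\sqrt n$, for each $s$
some $u$ makes this at most $1/(2\sqrt n)$.

If $W$ is independent of $\hp_{s,a}$, Hoeffding's inequality gives
$|(\hp_{s,a}-p_{s,a})[W]|\le\eta\Span(W)$, except with probability at most
$2e^{-\ell}$. For each $(s,a)$, apply this to $V^*$ and to the $n+1$ functions
$W^{s,u}$. The total failure probability is at most
$2(n+2)|\Ss||\Aa|e^{-\ell}\le3\beta/4$. Together with \eqref{eq:rho}, this shows
that with probability at least $1-\beta$, for all $s$, $a$ and $u$,
\begin{equation}\label{eq:loo}
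|\Gamma_{\hp_{s,a}}(W)-\Gamma_{p_{s,a}}(W)|\le\sqrt{2\ell/n}\,\Span(W),
\qquad W\in\{V^*,W^{s,u}\}.
\end{equation}

\medskip\noindent\textbf{Step 3: the value.}
Proposition~\ref{prop:span} gives $\Span(V^*)\le2\tau$. By \eqref{eq:contr} for
$\hT^*$ and \eqref{eq:loo}, we get $\norm{\hV^*-V^*}\le2\tau\sqrt{2\ell}$. With
\eqref{eq:bias} and $(*)$,
\[
\norm{\hg-g^*}\le\frac{2\tau(\sqrt{2\ell}+1)}{\sqrt n}\le5\tau\sqrt{\ell/n}.
\]
We also get $\Span(\hV^*)\le2\tau+4\tau\sqrt{2\ell}\le5\tau\sqrt{2\ell}$.

\medskip\noindent\textbf{Step 4: the policy.}
Each $\Gamma_p$ is $1$-Lipschitz in $\norm{\cdot}$. Applying \eqref{eq:loo} to the
$W^{s,u}$ nearest to $\hV^*$ gives
\[
|\Gamma_{\hp_{s,a}}(\hV^*)-\Gamma_{p_{s,a}}(\hV^*)|
\le\sqrt{2\ell/n}\,\big(5\tau\sqrt{2\ell}+1\big)+\frac1{\sqrt n}
\le\frac{12\tau\ell}{\sqrt n}.
\]
Since $\hV^*=\hT^{\hpi}\hV^*$, inequality \eqref{eq:contr} for $\T^{\hpi}$ yields
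$\norm{V^{\hpi}-\hV^*}\le12\tau\ell$. Combining this with Step 3 and
\eqref{eq:bias},
\[
g^*-g^{\hpi}\le\frac{\tau\,(5\sqrt\ell+12\ell+2)}{\sqrt n}
\le\frac{18\tau\ell}{\sqrt n}.\qedhere
\]
\end{proof}

\end{document}
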